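# A Short Proof of the Sampling and Transmission Thresholds in a Finite-State Gossip Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the structural theorems of Hasan and Arafa for a transmitter that samples a source and updates $n$ gossiping receivers. Their model is an average-cost Markov Decision Process (MDP) with lossy links and with the Version Age of Information (VAoI) truncated at a finite level. For fixed receiver VAoIs, sampling has a *threshold* in the transmitter VAoI. Under symmetric links, an oldest receiver is a best target. If, in addition, all other receivers share one VAoI and gossip is more likely than a direct transmission to reach the oldest one, the choice between transmitting and idling has a *threshold in the VAoI difference*. We derive these results from one comparison inequality, valid for every solution of the Bellman equation. Its proof takes a worst pair of states and follows it through finitely many slots in which every link fails. Neither value iteration nor its convergence is used. The *minimum-VAoI activation* bound for symmetric links also follows, provided it lies below the truncation level.

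## I. Introduction

A status-update system is useful only while its receivers hold recent information. Version Age of Information (VAoI) [1] measures staleness by counting the source versions that a node has missed. When receivers can gossip, a transmitter has three ways to influence this count. It can pay to sample the source, pay to send its stored version, or leave the channel to the receivers.

Hasan and Arafa [2] formulate this choice as an average-cost Markov Decision Process (MDP) on a fully connected network, and prove two threshold theorems. In this work, we prove both theorems for the same finite-state model, under the same assumptions, by a shorter argument. The key observation is that a long enough run of bad slots erases both the initial state and the receiver labels, whatever the transmitter does.

### A. Related Works

Threshold policies for VAoI in a gossip network appear in [3], for a ring fed by an energy-harvesting sensor. The two-receiver predecessors of [2] are [4], for ordinary age, and [5], for VAoI with costly sampling. Both rely on monotonicity and symmetry of the relative value function, and omit the proof of monotonicity. The proofs for general $n$ are in [2], which is the closest work and has the only detailed proof we know. It constructs a path between any two states, runs two inductions over Relative Value Iteration (RVI), and passes to the limit, taking the convergence of RVI as given.

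Our tools have classical origins. Driving ordered chains with common randomness goes back at least to [6]. Glynn and Infanger [7] use it to prove monotonicity of solutions of Poisson's equation for uncontrolled chains. Propagating a maximum along transitions of positive probability is the usual maximum principle for finite Markov chains [8, Ch. 1]. We apply that principle to pairs of controlled states, one of which is relabeled.

Three one-step observations are retained from [2], [4], [5] and rederived below. Sampling erases the transmitter VAoI. Two transmission targets can be compared by swapping them, an idea also familiar from maximum-age-first scheduling [9]. Finally, the transmit-versus-idle gap has only one term that depends on the VAoI difference.

### B. Contributions

The threshold theorems belong to [2]. Our contribution is the proof, which answers the following question:

> *Can the structure of the policy be read from the Bellman equation itself, without following an algorithm that solves it?*

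- We prove one inequality, Proposition 2, by a finite extremal argument. It replaces the cost lemma, both inductions, and both passages to the limit in [2, Lemma 2, Props. 3 and 4].
- The run of bad slots used in that argument also verifies the hypothesis of the textbook existence theorem for the Bellman equation. This replaces the path construction of [2, App. B]. That textbook theorem is the only outside result we use.
- The sampling threshold then takes one line and needs no analysis of the competing actions. Under symmetric links, the VAoI-difference threshold and the activation bound follow from a single identity.

## II. System Model

We recall the model of [2]. Time is slotted, and there are a source, a transmitter, and $n\ge2$ receivers RX$_1,\dots,$RX$_n$.

### A. System State

VAoIs are truncated at an integer $V=V_{\max}\ge1$. The state space is

$$\mathcal S=\{s=(v_{tx},v_1,\dots,v_n)\in\mathbb Z^{n+1}:\ 0\le v_{tx}\le v_i\le V\ \text{ for all } i\}.$$

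We write $|s|=v_1+\dots+v_n$ for the total receiver VAoI, and $s\preceq s'$ for the coordinatewise order.

Once an action is chosen, the source produces a new version ($\delta=1$) with probability $\alpha$. Otherwise $\delta=0$. The intermediate state $\tilde s$ has coordinates $\tilde v_x=\min\{v_x+\delta,V\}$ for $x\in\{tx,1,\dots,n\}$.

### B. Actions and Transitions

An action $u\in\{0,1,\dots,n+1\}$ determines who can hear whom.

- **Transmit** ($u=i$, $1\le i\le n$). RX$_i$ hears the transmitter with probability $p_i$. There is no gossip.
- **Idle** ($u=0$). Each RX$_j$ picks another receiver RX$_i$ uniformly, and is heard by it with probability $p_{v,ji}$.
- **Sample** ($u=n+1$). The transmitter hears the source, and the receivers gossip as under idling.

As in [2], we assume throughout that $\alpha$, $p_i$, and $p_{v,ji}$ lie in $(0,1)$. The source increment, the direct links, and the gossip attempts are independent of each other and across slots. We draw all of them in every slot, whether or not the action uses them, and call the result the *outcome* of the slot.

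Let $H_x$ consist of node $x$ and the nodes it hears, and give the source VAoI zero, as in [1]. Since $\tilde v_{tx}\le\tilde v_i$, all three kinds of transition are given by one rule:

$$v_x^{+}=\min_{y\in H_x}\tilde v_y,\qquad x\in\{tx,1,\dots,n\}.\tag{1}$$

Denote this random next state by $F_u(s)$. It lies in $\mathcal S$, because no receiver hears the source and so $v_{tx}^+\le\tilde v_{tx}\le v_i^+\le V$. When several next states appear in one formula, they share the same outcome.

### C. Costs

The action cost $C(u)$ is $0$ for idling, $C_{\rm tx}\ge0$ for a transmission, and $C_s\ge0$ for sampling. The cost of a slot is $C(u)+\mathbb E|F_u(s)|$.

### D. Problem Formulation

The goal is to minimize the long-term average expected cost. The Bellman equation for a constant $\rho$ and a relative value function $U:\mathcal S\to\mathbb R$ is

$$\rho+U(s)=\min_u Q(s,u),\qquad Q(s,u)=C(u)+\mathbb E\big[\,|F_u(s)|+U(F_u(s))\,\big].\tag{2}$$

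As in [2], an action is *optimal at $s$* if it attains this minimum. Our results hold for every solution of (2). If RVI converges, its limit solves (2) by continuity, so the function used in [2] is covered.

## III. Properties of the Markov Decision Process

We use three properties of the dynamics.

**(P1) Order.** *If $s\preceq s'$, then $F_u(s)\preceq F_u(s')$ for every action and outcome.*

Indeed, the sets $H_x$ do not depend on the state, and (1) is nondecreasing in each VAoI.

Call an outcome a *blackout* if $\delta=1$ and all direct links and gossip attempts fail. Blackouts have positive probability. For $0\le a\le V$, let $z_a=(a,V,\dots,V)$.

**(P2) Erasure.** *After $V$ consecutive blackouts, the state is some $z_a$, where $a$ depends only on the actions taken in those slots.*

Indeed, every receiver has aged to $V$. The transmitter has also aged to $V$ unless it sampled, in which case $a$ is the number of slots after its last sample.

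A permutation $\sigma$ of the receivers is a *symmetry* if $p_{\sigma(i)}=p_i$ and $p_{v,\sigma(j)\sigma(i)}=p_{v,ji}$ for all $i\ne j$. The identity is always a symmetry. The state $\sigma s$ is obtained by moving each $v_i$ to position $\sigma(i)$. On actions, $\sigma$ relabels the target and fixes idling and sampling. Relabeling the outcome as well gives the last property.

**(P3) Relabeling.** *If $\sigma$ is a symmetry, then $F_{\sigma u}(\sigma s)$ has the same law as $\sigma F_u(s)$. Moreover, $C(\sigma u)=C(u)$, $|\sigma s|=|s|$, and $\sigma z_a=z_a$.*

**Proposition 1 (Existence).** *Equation (2) has a solution. For any solution, $\rho$ is the optimal average cost from every initial state, and every stationary policy attaining the minimum in (2) is optimal.*

*Proof.* See the Appendix. ∎

From now on, fix any solution $(\rho,U)$.

## IV. Monotonicity of the Relative Value Function

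The next inequality gives monotonicity when $\sigma$ is the identity. It gives permutation invariance when applied with $s=s'$ to $\sigma$ and $\sigma^{-1}$.

**Proposition 2 (Comparison).** *If $\sigma$ is a symmetry and $s\preceq s'$, then $U(\sigma s)\le U(s')$.*

*Proof.* Put $D(s,s')=U(\sigma s)-U(s')$, and let $M$ be the maximum of $D$ over the finitely many pairs $s\preceq s'$. Take a maximizing pair, and let $u$ be optimal at $s'$. By (2), (P3), and (P1),

$$\begin{aligned}
M&\le Q(\sigma s,\sigma u)-Q(s',u)\\
&=\mathbb E\big[\,|F_u(s)|-|F_u(s')|+D(F_u(s),F_u(s'))\,\big]\\
&\le\mathbb E\big[D(F_u(s),F_u(s'))\big].
\end{aligned}$$

By (P1), the quantity in the last expectation never exceeds $M$. It therefore equals $M$ for every outcome of positive probability. In particular, a blackout under the common action $u$ turns our maximizing pair into another maximizing pair.

Take this step $V$ times, choosing $u$ anew each time. Both states undergo the same actions, so by (P2) the final pair is $(z_a,z_a)$ for some $a$. Hence $M=U(\sigma z_a)-U(z_a)=0$. ∎

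## V. Sampling Threshold of the Optimal Policy

The first theorem needs no symmetry of the links.

**Theorem 1 (Sampling Threshold; [2, Thm. 1]).** *Let $s,s'\in\mathcal S$ have the same receiver VAoIs, with $v_{tx}\le v'_{tx}$. If sampling is optimal at $s$, then it is optimal at $s'$.*

*Proof.* Sampling resets the transmitter VAoI, and gossip does not use it, so $F_{n+1}(s)=F_{n+1}(s')$. Proposition 2 with the identity permutation gives

$$Q(s',n+1)=Q(s,n+1)=\rho+U(s)\le\rho+U(s')=\min_uQ(s',u).\qquad∎$$

## VI. Optimal Policy for Transmission and Idling

In this section and the next, as in [2], the links are *symmetric*: $p_i=p$ and $p_{v,ji}=p_v$ for all $i\neq j$. Every permutation is then a symmetry.

We combine the VAoI cost and the future value into one function,

$$h(s)=\mathbb E\big[\,|\tilde s|+U(\tilde s)\,\big].$$

The map $s\mapsto\tilde s$ preserves order and commutes with permutations. Hence, for $s\preceq s'$ and every permutation $\sigma$, Proposition 2 gives

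$$h(s')-h(\sigma s)\ \ge\ \mathbb E\big[\,|\tilde s'|-|\tilde s|\,\big]\ \ge\ (1-\alpha)\big(|s'|-|s|\big).\tag{3}$$

The last step keeps only the term $\delta=0$.

Let $s^{[i]}$ be the state $s$ with $v_i$ replaced by $v_{tx}$. Conditioning on the direct link gives

$$Q(s,i)=C_{\rm tx}+p\,h(s^{[i]})+(1-p)\,h(s),\qquad 1\le i\le n.\tag{4}$$

**Proposition 3 (Serve-Oldest Receiver; [2, Prop. 5]).** *Under symmetric links, $v_i\le v_j$ implies $Q(s,j)\le Q(s,i)$. The inequality is strict if $v_i<v_j$.*

*Proof.* Let $\sigma$ swap $i$ and $j$. In positions $(i,j)$, the state $\sigma(s^{[j]})$ has entries $(v_{tx},v_i)$, while $s^{[i]}$ has entries $(v_{tx},v_j)$. They agree elsewhere, so $\sigma(s^{[j]})\preceq s^{[i]}$. Apply (3) to this pair. Since $\sigma^2$ is the identity, (4) gives

$$Q(s,i)-Q(s,j)=p\big[h(s^{[i]})-h(s^{[j]})\big]\ge p(1-\alpha)(v_j-v_i).\qquad∎$$

## VII. VAoI-Difference Threshold and Minimum-VAoI Activation

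Fix $0\le v_{tx}\le m\le V$. For $0\le d\le V-m$, define

$$s_d=(v_{tx},m,\dots,m,m+d),\qquad \Delta(d)=Q(s_d,n)-Q(s_d,0).$$

Following [2], transmission is *preferred* to idling when $\Delta(d)\le0$, and idling is preferred otherwise.

At $s_d$, gossip can change only RX$_n$, which hears at least one other receiver with probability

$$\tilde p_v=1-\Big(1-\frac{p_v}{n-1}\Big)^{n-1}.$$

Therefore $Q(s_d,0)=\tilde p_v\,h(s_0)+(1-\tilde p_v)\,h(s_d)$. Subtracting this from (4) and using $s_d^{[n]}=s_0^{[n]}$, we obtain

$$\Delta(d)=C_{\rm tx}-p\big[h(s_0)-h(s_0^{[n]})\big]+(\tilde p_v-p)\big[h(s_d)-h(s_0)\big].\tag{5}$$

The second bracket gives the threshold, and the first gives the activation bound.

**Theorem 2 (VAoI-Difference Threshold; [2, Prop. 6, Thm. 2]).** *Assume symmetric links and $\tilde p_v>p$. At each $s_d$, RX$_n$ is a best transmission target, and $\Delta(d)$ is strictly increasing in $d$. Hence, as $d$ grows, the preference between transmission and idling changes at most once, and only from transmitting to RX$_n$ to idling.*

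*Proof.* The first claim is Proposition 3. By (3), $h(s_{d+1})-h(s_d)\ge1-\alpha$ for $0\le d<V-m$. Then (5) gives

$$\Delta(d+1)-\Delta(d)\ge(\tilde p_v-p)(1-\alpha)>0.\qquad∎$$

**Remark 1.** By the same argument, $\Delta$ is constant if $\tilde p_v=p$ and strictly decreasing if $\tilde p_v<p$. These regimes were identified for $n=2$ in [5].

**Corollary 1 (Minimum-VAoI Activation; [2, Cor. 1]).** *Assume symmetric links, and suppose that*

$$\bar m=v_{tx}+\lfloor C_{\rm tx}/p\rfloor+1<V.$$

*Then $\Delta(0)<0$ at every diagonal state $(v_{tx},m,\dots,m)$ with $\bar m\le m\le V$. Thus the diagonal level $m^\star(v_{tx})$ from which transmission is preferred to idling is at most $\bar m$.*

*Proof.* Write $\tilde m=\min\{m+\delta,V\}$. Since $m\ge\bar m$ and $\bar m<V$, we have $\tilde m\ge\bar m+\delta$ and $\tilde v_{tx}=v_{tx}+\delta$. By (5) and the first inequality of (3), applied to $s_0^{[n]}\preceq s_0$,

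$$\Delta(0)\le C_{\rm tx}-p\,\mathbb E[\tilde m-\tilde v_{tx}]\le C_{\rm tx}-p(\bar m-v_{tx})<0.\qquad∎$$

**Remark 2.** The statement of [2, Cor. 1] does not mention the truncation, but its proof assumes $m+1\le V$. Corollary 1 therefore covers every case proved there.

The conclusion can fail when $\bar m=V$. Take $V=m=1$, $v_{tx}=0$, and $C_{\rm tx}=p/2$, and let $L=\max U-\min U$. When $\delta=1$, all states have the same intermediate state. At a maximizer of $U$, use an action that is optimal at a minimizer. Then (2) gives $L\le(1-\alpha)(n+L)$, that is, $n+L\le n/\alpha$. Consequently,

$$h(s_0)-h(s_0^{[n]})\le(1-\alpha)(n+L)\le n(1-\alpha)/\alpha .$$

By (5), $\Delta(0)>0$ whenever $\alpha>2n/(2n+1)$.

## VIII. Conclusion

We proved both threshold theorems of [2] under their original assumptions, for every solution of the Bellman equation. The proof rests on the fact that $V_{\max}$ blackouts merge any two states into one that is unchanged by relabeling the receivers. This fact supplies the hypothesis of the existence theorem and, through a maximum principle, gives monotonicity and permutation invariance together. The argument uses the finite truncation, and we make no claim about the untruncated model.

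## References

[1] R. D. Yates, "The age of gossip in networks," in *Proc. IEEE ISIT*, 2021.

[2] I. Hasan and A. Arafa, "Optimal sampling and transmission policy for information freshness in gossip networks," arXiv:2611.10952, 2026.

[3] E. Delfani and N. Pappas, "Version age-optimal cached status updates in a gossiping network with energy harvesting sensor," *IEEE Trans. Commun.*, vol. 73, no. 4, pp. 2344–2360, 2025.

[4] I. Hasan and A. Arafa, "Transmit or idle: Efficient AoI optimal transmission policy for gossiping receivers," in *Proc. IEEE ICC*, 2026, arXiv:2602.12264.

[5] I. Hasan and A. Arafa, "Semantic freshness optimal sampling and transmission for gossiping receivers," arXiv:2608.31140, 2026.

[6] T. Kamae, U. Krengel, and G. L. O'Brien, "Stochastic inequalities on partially ordered spaces," *Ann. Probab.*, vol. 5, no. 6, pp. 899–912, 1977.

[7] P. W. Glynn and A. Infanger, "Solutions of Poisson's equation for stochastically monotone Markov chains," *Queueing Models and Service Management*, vol. 5, no. 1, 2022, arXiv:2202.10578.

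[8] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[9] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," arXiv:1801.02394, 2018.

[10] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. II, 3rd ed. Athena Scientific, 2007.

[11] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

## Appendix: Proof of Proposition 1

We use the following standard theorem on weakly communicating MDPs ([10, Sec. 4.2]; see also [11, Chs. 8 and 9]). Its communicating case is the one invoked in [2].

> Consider an MDP with finitely many states and actions. Suppose there is a set $R$ of states such that (i) each state of $R$ can reach every other state of $R$ with positive probability under some stationary policy, and (ii) the states outside $R$ are transient under every stationary policy. Then the average-cost Bellman equation has a solution. For any solution, its constant is the optimal average cost from every initial state, and every stationary policy attaining the minimum is optimal.

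Let $R$ be the set of states reachable from $z_0$. No action leaves $R$. It contains every $z_a$, which is reached from $z_0$ by idling through $a$ blackouts.

Sampling through $V$ blackouts leads from any state to $z_0$, so the states of $R$ can reach one another. A shortest such path repeats no state, so a stationary policy can follow it. This proves (i).

Let $q>0$ be the probability of a blackout. By (P2), from any state and under any policy, the process enters $R$ within $V$ slots with probability at least $q^V$. This proves (ii). ∎
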